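# Convergence of Proportional-Fair Sharing by Comparison with a Fixed-Weight Scheduler

Claude

*Autonomous unpublished manuscript*

## Abstract

A proportional-fair scheduler gives each time slot to the user whose current rate is largest relative to its past throughput. The main theorem of Kushner and Whiting says that the throughputs converge in probability to the unique, globally attracting equilibrium of a mean differential equation. The rates are bounded and satisfy an averaging condition and a density condition, but they may be correlated, nonstationary and quantized. The step sizes either decrease regularly or are small and constant. We give a short, self-contained proof of the whole theorem. The scheduler is compared with one whose weights are frozen at an equilibrium. Except at near ties, a disagreement between them moves a slot from a relatively well served user to a less well served one, so the distance between their throughputs contracts in a weighted maximum norm. The proof needs no stochastic approximation theorem, fluid limit, monotone systems theory or utility function. For unquantized rates, optimality of the limit follows in a few more lines.

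## 1 Introduction: The Algorithm and the Idea of the Proof

A base station serves $N\ge2$ users, each of whom always has data waiting. One user is served in each time slot. Before slot $n$, user $i$ declares a rate $r_{i,n}$. If selected, it receives $s_{i,n}$ units of data. Both quantities are random and lie in a fixed interval $[0,B]$, $B>0$. In the basic model $s_{i,n}=r_{i,n}$.

Write $I_{i,n}=1$ if user $i$ is served in slot $n$, and $I_{i,n}=0$ otherwise. The throughput vector starts at $\theta_0\in\mathbb R_+^N$ and evolves by

$$\theta_{i,n+1}=(1-\epsilon_n)\theta_{i,n}+\epsilon_n s_{i,n+1}I_{i,n+1},\qquad 0<\epsilon_n\le1. \tag{1.1}$$

The choice $\epsilon_n=1/(n+1)$ gives the sample average, and $\epsilon_n\equiv\epsilon$ gives a discounted average. Given constants $d_i>0$, *proportional-fair sharing* (PFS) assigns slot $n+1$ to a user in

$$\arg\max_{i\le N}\ \frac{r_{i,n+1}}{d_i+\theta_{i,n}}. \tag{1.2}$$

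Ties may be broken in any way. Kushner and Whiting [5, Theorem 2.2] show, under conditions reviewed in Section 2, that the throughputs and the solutions of their mean ordinary differential equation (ODE) all converge to one point $\bar\theta$. For the basic model they also show [5, Theorem 2.3] that $\bar\theta$ maximizes

$$U(\theta)=\sum_i\log(d_i+\theta_i) \tag{1.3}$$

among attainable limits. We reprove both results.

**Quantized rates.** The convergence theorem of [5] includes the case where $s_{i,n}$ is a discretization of $r_{i,n}$. To cover it, we assume no relation between the declared and delivered rates.

**Earlier proofs.** The proof in [5] has three stages. A general stochastic approximation theorem [6] reduces the problem to the ODE. The comparison theorem for cooperative systems then confines the limit points to $\{\theta\ge\bar\theta\}$. Finally, an argument with $U$ and a second passage to the limit handles that set.

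Agrawal and Subramanian [1] and Stolyar [9] treat PFS as a gradient algorithm and use fluid limits. The shortest earlier argument that we know is Neely's Frank–Wolfe analysis [8]. It allows general sets of transmission vectors and gives convergence rates, but assumes independent, identically distributed slots. Gao, Kroer and Peysakhovich [4] and Liao, Gao and Kroer [7] study a close relative of the sample-average algorithm through dual averaging. The latter allow periodic inputs and inputs that mix in total variation.

All these arguments use the fact that the selected user maximizes a weighted *delivered* rate. Quantization can destroy this property, as an example in Section 3 shows.

**The idea of the proof.** Take any equilibrium $\bar\theta$ and run a second scheduler on the same channel, with $\theta_n$ in (1.2) replaced by $\bar\theta$. This scheduler has no feedback, so its throughput converges by a law of large numbers. If PFS serves user $a$ when the second scheduler strictly prefers user $b$, then $a$ is behind $b$ relative to equilibrium. Such a disagreement evens out the differences between the two throughput vectors, so it need not be counted as an error. Only near ties have to be estimated. This one observation replaces all three stages above, and it requires no averaging of state-dependent terms.

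The ingredients have precedents. Following the largest and smallest ratios to equilibrium is the device of Arrow, Block and Hurwicz [2] for price adjustment with gross substitutes. Subtracting a linear noise recursion in a weighted maximum norm is familiar from Tsitsiklis [10]. The optimality of fixed-weight rules appears in Borst and Whiting [3], and averaging over blocks is standard [6]. What we believe to be new is the pathwise inequality of Lemma 3.2 and the resulting proof.

Section 2 states the theorems and checks that they contain those of [5]. Section 3 proves them, and Section 4 gives two short extensions. We do not treat the multiple-antenna and queueing variants in [5, Sections 5.2 and 6].

## 2 Assumptions and Main Theorems

**Definitions.** The rates $(r_{i,n},s_{i,n})$ are adapted to a filtration $(\mathcal F_n)$, and $E_n$ denotes expectation given $\mathcal F_n$. For fixed $\theta\in\mathbb R_+^N$, call $r_{i,n}/(d_i+\theta_i)$ the *score* of user $i$ at $\theta$ in slot $n$. Let $g_n(\theta)\ge0$ be the gap between the two highest scores. If $b$ is the first user with the highest score, let $X_n(\theta)$ be the vector with $s_{b,n}$ in position $b$ and zeros elsewhere.

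Put $t_n=\sum_{k<n}\epsilon_k$. The shifted interpolation is defined by $\theta^n(t)=\theta_k$ when $t_n+t\in[t_k,t_{k+1})$.

**Step sizes.** The step sizes are deterministic. We treat two cases together.

- *Decreasing steps:* $\epsilon_n\to0$, $\sum_n\epsilon_n=\infty$ and $\epsilon_{n+1}/\epsilon_n\to1$. Limits are taken as $n\to\infty$.
- *Constant steps:* $\epsilon_n\equiv\epsilon$. Limits are taken as $\epsilon\to0$ and $n\epsilon\to\infty$, with no other relation between $n$ and $\epsilon$.

Unlabelled limits, upper limits and $o(\cdot)$ terms refer to whichever case is in force. The initial condition may be random. With constant steps it may also depend on $\epsilon$, provided that it is bounded in probability.

**Assumptions.** Besides boundedness of the rates, we use two conditions.

**H2.1** (averaging). *For each $\theta\in\mathbb R_+^N$ there is a nonrandom vector $\bar h(\theta)$ such that*

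$$\frac1m\sum_{l=n+1}^{n+m}E_nX_l(\theta)\to\bar h(\theta)\quad\text{in probability as } m,n\to\infty.$$

**H2.2** (near ties are rare). *For each $\theta\in\mathbb R_+^N$,*

$$\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}P\{g_n(\theta)\le\delta\}=0.$$

**Comments on the assumptions.** Both sets of hypotheses in [5] imply these. Their (A2.1b) gives the stationary vector $R_n=(r_{i,n})_{i\le N}$ a bounded density. Their (A2.2b) bounds the densities of mixtures of a fixed number of consecutive laws of $R_n$. Each of those laws is at most a fixed multiple of the mixture, so again the $R_n$ have uniformly bounded densities.

The event $g_n(\theta)\le\delta$ puts $R_n$ in one of finitely many slabs of $[0,B]^N$, each of volume $O(\delta)$. Hence (H2.2) holds and exact ties have probability zero. Condition (H2.1) is then equation (2.2) of [5] in the stationary case and equation (2.5) of [5] in the nonstationary case, with or without quantization. We do not need their continuity assumption in (A2.0) or their positivity conditions (2.3) and (2.6). Their step-size condition (2.8) implies $\epsilon_{n+1}/\epsilon_n\to1$.

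**The mean ODE and the limit point.** The mean ODE is

$$\dot\theta=\bar h(\theta)-\theta,\qquad \theta(t)\in\mathbb R_+^N. \tag{2.1}$$

**Theorem 2.1.** *Assume* (H2.1) *and* (H2.2). *Then $\bar h$ is continuous and has exactly one fixed point $\bar\theta$. Put $w_i=d_i+\bar\theta_i$ and $\|v\|=\max_i|v_i|/w_i$.*

(i) *Every solution of* (2.1) *satisfies*

$$\|\theta(t)-\bar\theta\|\le e^{-t}\|\theta(0)-\bar\theta\|,\qquad t\ge0. \tag{2.2}$$

(ii) *In either step-size case, the iterates* (1.1)–(1.2) *satisfy*

$$\|\theta_n-\bar\theta\|\le e^{-t_n}\|\theta_0-\bar\theta\|+W_n,\qquad EW_n\to0, \tag{2.3}$$

*where $W_n\ge0$ is determined by the rates and step sizes and is the same for all initial conditions and tie-breaking rules. For each $T<\infty$, $\sup_{t\le T}\|\theta^n(t)-\bar\theta\|\to0$ in probability.*

The last assertion is the weak convergence of $\theta^n(\cdot)$ to the constant path $\bar\theta$. With constant steps and $n=q_\epsilon$, this process is the one written $\theta^\epsilon(\epsilon q_\epsilon+\cdot)$ in [5]. Thus Theorem 2.1 contains [5, Theorem 2.2]. The next result contains [5, Theorem 2.3].

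**Theorem 2.2.** *Assume* (H2.1), (H2.2) *and $s_{i,n}=r_{i,n}$. Let $\tilde\theta_n$ obey* (1.1), *with step sizes and initial conditions as above, under any assignment policy, even one that knows the future. If $\tilde\theta$ is a subsequential limit in distribution of $\tilde\theta_n$, then almost surely either $\tilde\theta=\bar\theta$ or $U(\tilde\theta)<U(\bar\theta)$.*

## 3 The Comparison: Proof of Theorem 2.1

**An equilibrium exists.** Taking expectations in (H2.1) gives

$$\bar h(\theta)=\lim_{n\to\infty}\frac1n\sum_{l=n+1}^{2n}EX_l(\theta)\in[0,B]^N. \tag{3.1}$$

Fix $\theta$ and $\delta>0$. For $\theta'$ close enough to $\theta$, no score changes by more than $\delta/2$. Then $X_l(\theta')=X_l(\theta)$ whenever $g_l(\theta)>\delta$, so

$$|\bar h_i(\theta')-\bar h_i(\theta)|\le B\limsup_{l\to\infty}P\{g_l(\theta)\le\delta\}.$$

By (H2.2), $\bar h$ is continuous. Brouwer's theorem says that a continuous map of a closed cube into itself has a fixed point. Choose any fixed point $\bar\theta$ of $\bar h$ in $[0,B]^N$, and use it to define $w$ and $\|\cdot\|$. Put

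$$g_n=g_n(\bar\theta),\qquad K=\frac{B}{\min_i d_i},\qquad z_i(\theta)=\frac{d_i+\theta_i}{w_i}=1+\frac{\theta_i-\bar\theta_i}{w_i}.$$

Every score, and every $s_{i,n}/w_i$, lies in $[0,K]$.

**Lemma 3.1.** *Suppose that in slot $n$ user $a$ has a highest score at $\theta$, a different user $b$ has the highest score at $\bar\theta$, and $g_n>0$. Then $z_b(\theta)-z_a(\theta)\ge g_n/K$.*

**Proof.** Let $\sigma_i$ be the scores at $\theta$. The scores at $\bar\theta$ are $\sigma_iz_i(\theta)$. Since $\sigma_b\le\sigma_a$,

$$0<g_n\le\sigma_bz_b(\theta)-\sigma_az_a(\theta)\le\sigma_a\,[z_b(\theta)-z_a(\theta)].$$

Now use $0\le\sigma_a\le K$. ∎

**Proof of Theorem 2.1(i).** A user with the largest $z_i(\theta)$ cannot be the $a$ of Lemma 3.1. For such a user, $X_{i,l}(\theta)\le X_{i,l}(\bar\theta)$ whenever $g_l>0$. Since $P\{g_l=0\}\to0$, (3.1) gives $\bar h_i(\theta)\le\bar h_i(\bar\theta)=\bar\theta_i$. Likewise, a user with the smallest $z_i(\theta)$ cannot be $b$, so it has $\bar h_i(\theta)\ge\bar\theta_i$.

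Along a solution of (2.1), put $v_i(t)=e^t[z_i(\theta(t))-1]$. Then

$$\dot v_i(t)=e^t\,[\bar h_i(\theta(t))-\bar\theta_i]/w_i.$$

The right derivative of $\max_iv_i$ is the largest $\dot v_i$ among the maximizing indices, and so is at most zero. Hence $\max_iv_i$ is nonincreasing. In the same way $\min_iv_i$ is nondecreasing. This proves (2.2). Any fixed point of $\bar h$ is a constant solution, so it equals $\bar\theta$. ∎

**The fixed-weight scheduler.** Define

$$\phi_0=\bar\theta,\qquad \phi_{n+1}=(1-\epsilon_n)\phi_n+\epsilon_nX_{n+1}(\bar\theta),$$

and the near-tie event

$$A_n=\Big\{(1-\epsilon_n)\big(g_{n+1}/K-2\|\phi_n-\bar\theta\|\big)<K\epsilon_n\Big\}.$$

Neither involves the PFS iterates.

**Lemma 3.2.** *On every sample path,*

$$\|\theta_{n+1}-\phi_{n+1}\|\le(1-\epsilon_n)\|\theta_n-\phi_n\|+K\epsilon_n\mathbf 1_{A_n}. \tag{3.2}$$

**Proof.** Let PFS serve $a$ and the fixed-weight scheduler serve $b$ in slot $n+1$. Put

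$$u_i=(1-\epsilon_n)\frac{\theta_{i,n}-\phi_{i,n}}{w_i}=(1-\epsilon_n)[z_i(\theta_n)-z_i(\phi_n)].$$

If $a=b$, the numbers $(\theta_{i,n+1}-\phi_{i,n+1})/w_i$ are exactly the $u_i$. If $a\ne b$, they are obtained by raising $u_a$ and lowering $u_b$, each by at most $K\epsilon_n$. This proves (3.2) when $a=b$ or $A_n$ occurs.

In the remaining case $g_{n+1}>0$, and Lemma 3.1 gives

$$u_b-u_a\ge(1-\epsilon_n)\big(g_{n+1}/K-2\|\phi_n-\bar\theta\|\big)\ge K\epsilon_n.$$

Both altered values therefore stay in $[u_a,u_b]$, and the largest absolute value does not increase. ∎

It remains to show that $\phi_n\to\bar\theta$ and to sum (3.2). Both steps use the following elementary fact.

**Lemma 3.3.** *Fix $m\ge1$ and put $\gamma_n=t_{n+m}-t_n$. Suppose that $0\le x_n\le c$ for a fixed constant $c$, that $y_n\ge0$, and that*

$$x_{n+m}\le(1-\gamma_n)x_n+\gamma_ny_n.$$

*Then $\limsup x_n\le\limsup y_n$ in either step-size case.*

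**Proof.** Let $\eta>\limsup y_n$. There is $T>0$ such that $y_n\le\eta$ and $\gamma_n\le1$ whenever $t_n\ge T$ (and, with constant steps, $\epsilon$ is small enough). For such $n$,

$$(x_{n+m}-\eta)^+\le e^{-\gamma_n}(x_n-\eta)^+.$$

In each residue class modulo $m$, the first index $k$ with $t_k\ge T$ has $t_k\le T+m$. Iterating from that index gives $(x_n-\eta)^+\le c\,e^{T+m-t_n}\to0$. ∎

**Lemma 3.4.** $E\|\phi_n-\bar\theta\|\to0$.

**Proof.** Fix $i$ and $m$, with $\gamma_n$ as above. Put

$$D_n=\phi_{i,n}-\bar\theta_i,\qquad \xi_l=X_{i,l}(\bar\theta)-\bar\theta_i,\qquad S_n=\frac1m\sum_{l=n+1}^{n+m}\xi_l.$$

All three are bounded in absolute value by $B$, and $D_{l+1}-D_l=\epsilon_l(\xi_{l+1}-D_l)$. For $n\le l<n+m$ we have $\epsilon_l=\gamma_n/m+o(\gamma_n)$ and $|D_l-D_n|\le2B\gamma_n$. Summing over the block gives

$$D_{n+m}=(1-\gamma_n)D_n+\gamma_nS_n+o(\gamma_n),$$

uniformly over sample paths. Square and take expectations. Since $E[D_nS_n]=E[D_nE_nS_n]$,

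$$ED_{n+m}^2\le(1-\gamma_n)ED_n^2+\gamma_n\big(2B\,E|E_nS_n|+o(1)\big).$$

Lemma 3.3 yields $\limsup ED_n^2\le2B\limsup_{n\to\infty}E|E_nS_n|$. The right side tends to zero as $m\to\infty$, by (H2.1), boundedness and $\bar h(\bar\theta)=\bar\theta$. ∎

**Proof of Theorem 2.1(ii).** By Lemma 3.4 and $\epsilon_n\to0$, we have $P(A_n)\le P\{g_{n+1}\le\delta\}+o(1)$ for each $\delta>0$. Hence $P(A_n)\to0$ by (H2.2). Define

$$Z_0=0,\qquad Z_{n+1}=(1-\epsilon_n)Z_n+K\epsilon_n\mathbf 1_{A_n}.$$

Then $0\le Z_n\le K$, and Lemma 3.3 with $m=1$ gives $EZ_n\to0$. By (3.2) and induction,

$$\|\theta_n-\phi_n\|\le e^{-t_n}\|\theta_0-\bar\theta\|+Z_n.$$

This proves (2.3) with $W_n=Z_n+\|\phi_n-\bar\theta\|$.

In particular, $\theta^n(t)\to\bar\theta$ in probability for each fixed $t\ge0$. With probability tending to one, $\theta_n\in[0,2B]^N$. On that event all later iterates stay in the same cube, so

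$$|\theta_i^n(t)-\theta_i^n(t')|\le2B\Big(|t-t'|+\sup_{k\ge n}\epsilon_k\Big).$$

Convergence on arbitrarily fine finite grids of $[0,T]$ therefore gives uniform convergence in probability on $[0,T]$. ∎

**A two-user example.** This example shows why a utility-ascent argument does not cover the quantized case. Let $d_1=d_2=1$. Let all rates be independent, with $r_{1,n}$ uniform on $[0,1)$ and $r_{2,n}$ uniform on $[0,2)$, and let $s_{i,n}=\lfloor r_{i,n}\rfloor$. The hypotheses of [5] hold. Here $\bar h_1\equiv0$, and for $0\le y\le1$,

$$\bar h_2(0,y)=\frac12\int_1^2\min\Big\{1,\frac r{1+y}\Big\}\,dr=\frac12-\frac{y^2}{4(1+y)}.$$

Thus PFS converges to $\bar\theta=(0,(\sqrt{11}-1)/5)\approx(0,0.463)$. Always serving user 2 gives $(0,1/2)$, which has greater utility. This vector also equals $\bar h(1,1)$. So the ascent inequality

$$\nabla U(\bar\theta)\cdot\bar h(\bar\theta)\ge\nabla U(\bar\theta)\cdot\bar h(\theta),$$

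which is used in the last stage of the proof in [5], fails at $\theta=(1,1)$. The example also shows that the hypothesis $s_{i,n}=r_{i,n}$ cannot be dropped from Theorem 2.2.

**Proof of Theorem 2.2.** Put $L(v)=\sum_iv_i/w_i$. Since $s_{i,n}=r_{i,n}$, the vector $X_n(\bar\theta)$ maximizes $L$ over all assignments of slot $n$. Therefore

$$L(\tilde\theta_{n+1}-\phi_{n+1})\le(1-\epsilon_n)L(\tilde\theta_n-\phi_n),$$

and so $L(\tilde\theta_n-\phi_n)\le e^{-t_n}|L(\tilde\theta_0-\bar\theta)|$. By Lemma 3.4, $L(\tilde\theta-\bar\theta)\le0$ almost surely. Finally,

$$U(\tilde\theta)-U(\bar\theta)=\sum_i\log z_i(\tilde\theta)\le\sum_i[z_i(\tilde\theta)-1]=L(\tilde\theta-\bar\theta)\le0.$$

The first inequality is strict unless $\tilde\theta=\bar\theta$. ∎

## 4 Extensions

### 4.1 Power Utilities

Fix $\alpha>0$ and $c_i>0$, and consider the rule that maximizes $c_ir_{i,n+1}/(d_i+\theta_{i,n})^\alpha$. The range $0<\alpha<1$ is considered in [5, Section 5.1]. This rule is exactly (1.2) with declared rates $(c_ir_{i,n})^{1/\alpha}$ and unchanged delivered rates. Theorem 2.1 therefore applies whenever (H2.1) and (H2.2) hold for these declared rates. Uniformly bounded densities of the original $R_n$ still imply (H2.2), because $x\mapsto x^\alpha$ is uniformly continuous on bounded intervals.

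If also $s_{i,n}=r_{i,n}$, Theorem 2.2 holds for the strictly concave utility $U_\alpha$ with partial derivatives $c_i(d_i+\theta_i)^{-\alpha}$. In its proof, take $L(v)=\sum_ic_iv_i/w_i^\alpha$ and use $U_\alpha(\theta)-U_\alpha(\bar\theta)<L(\theta-\bar\theta)$ for $\theta\ne\bar\theta$.

### 4.2 Convergence with Probability One

In addition to (H2.1) and (H2.2), suppose that the joint process of declared and delivered rates is stationary and ergodic, and that $\epsilon_n=1/(n+1)$. Then

$$\phi_n=\frac1n\sum_{l=1}^nX_l(\bar\theta),\qquad Z_n=\frac Kn\sum_{l=0}^{n-1}\mathbf 1_{A_l}.$$

By the ergodic theorem and (3.1), $\phi_n\to\bar\theta$ almost surely. Fix $\delta>0$. Almost surely, for all large $l$, the event $A_l$ can occur only if $g_{l+1}\le\delta$. A second use of the ergodic theorem gives $\limsup_nZ_n\le KP\{g_1\le\delta\}$. Letting $\delta\downarrow0$ along a sequence shows that $W_n\to0$ almost surely. By (2.3), $\theta_n\to\bar\theta$ almost surely.

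## References

Numbered statements of [5] refer to its February 2003 revision.

[1] R. Agrawal and V. Subramanian. Optimality of certain channel aware scheduling policies. In *Proc. 40th Allerton Conference on Communication, Control, and Computing*, 2002.

[2] K.J. Arrow, H.D. Block, and L. Hurwicz. On the stability of the competitive equilibrium, II. *Econometrica*, 27:82–109, 1959.

[3] S.C. Borst and P.A. Whiting. Dynamic rate control algorithms for HDR throughput optimization. Report PNA-R0103, CWI, Amsterdam, 2001.

[4] Y. Gao, C. Kroer, and A. Peysakhovich. Online market equilibrium with application to fair division. In *Advances in Neural Information Processing Systems 34*, 2021.

[5] H.J. Kushner and P.A. Whiting. Convergence of proportional-fair sharing algorithms under general conditions. *IEEE Trans. Wireless Communications*, 3:1250–1259, 2004.

[6] H.J. Kushner and G. Yin. *Stochastic Approximation and Recursive Algorithms and Applications.* Springer, New York, second edition, 2003.

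[7] L. Liao, Y. Gao, and C. Kroer. Nonstationary dual averaging and online fair allocation. arXiv:2202.11614, 2022.

[8] M.J. Neely. Convergence and adaptation for utility optimal opportunistic scheduling. *IEEE/ACM Trans. Networking*, 27:904–917, 2019. See also arXiv:1710.01342.

[9] A.L. Stolyar. On the asymptotic optimality of the gradient scheduling algorithm for multiuser throughput allocation. *Operations Research*, 53:12–25, 2005.

[10] J.N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 16:185–202, 1994.
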